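\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Redundancy Bounds for Dithered Quantization of Separately Encoded Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider separate encoding and joint decoding of two correlated memoryless sources with bounded support, under the mean-square error. Reani and Merhav showed that dithered scalar quantization, followed by Slepian--Wolf coding at the minimum sum rate, comes within $0.754$ bits per sample per user of the boundary of the optimal rate region. In this paper, we give a short, self-contained proof of their theorem. The bound on the sum rate follows from one application of Jensen's inequality and one Gaussian integral, without mutual information or differential entropy. The bound for each user then follows by moving along a straight line in the rate plane. The same argument gives their sharper bounds for a decoder with a linear estimation stage.
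\\\\
{\bf Index Terms: Multi-terminal source coding, dithered quantization, redundancy, Kraft inequality, Slepian--Wolf coding.}
\end{abstract}

\section{Introduction}
Suppose that each of two encoders sees one component of a correlated pair of sources, and that a single decoder must reproduce both components within prescribed distortions. Slepian and Wolf \cite{SW} found the required rates for lossless reproduction of discrete sources. In the lossy case, Zamir and Berger \cite{ZB} treated the high-resolution limit, and Wagner, Tavildar and Viswanath \cite{WTV} settled the quadratic Gaussian problem. For a general source, one would like to know that a simple scheme is nearly optimal without having to compute the optimum.

For one user, Ziv \cite{Ziv} gave such a guarantee: a dithered uniform quantizer with entropy coding loses at most $\frac12\log_2(\pi e/3)$ bits per sample against any vector quantizer with the same mean-square error. Zamir and Feder \cite{ZF} identified the rate of this scheme with the mutual information across an additive-noise channel, and bounded the redundancy through that identity. Reani and Merhav \cite{RM} extended the guarantee to two users. Their Theorem~1 bounds the sum rate, and their Theorem~2 bounds the two rates individually.

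The shortest earlier route to the sum-rate bound that we know of has three stages. The chain rule introduces the output of a competing code, the Zamir--Feder identity passes to differential entropies, and the Gaussian maximum-entropy theorem bounds these. In \cite{RM}, this is carried out for each user and each coordinate, and the coordinates are recombined by concavity. The individual rates are then handled by a second argument, which uses an auxiliary layered Slepian--Wolf code and a converse for side information at the encoders.

Here, the three stages are replaced by a single inequality for the whole block (Lemma~\ref{lem}), whose proof is one displayed formula followed by Jensen's inequality. The second argument is removed altogether, because Theorem~2 turns out to be an immediate consequence of Theorem~1. Neither proof uses a coding theorem or any result of \cite{Ziv,ZF,RM}.

The ingredients have precedents. Comparing the dithered output with the reproduction of a competing code, so that the two squared errors add, is Ziv's idea. The tiling of space by the dither cell, which we use to evaluate an integral, also underlies the Zamir--Feder identity. Lemma~\ref{lem} is a dithered counterpart of the derivation of the Shannon lower bound from a Kraft inequality, due to Campbell \cite{Campbell} and extended by Merhav \cite{Merhav}; see also the use of auxiliary densities by Koch and Vazquez-Vilar \cite{KV}. What we add is the direct application of this device to the discrete quantizer output, and the reduction of Theorem~2 to Theorem~1.

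Section~2 contains the setting and the complete proof, with Ziv's constant $\frac12\log_2(\pi e/3)=0.7546\ldots$. The rest is supplementary. Section~3 checks that the customary truncation of this constant to $0.754$ is also valid, and Section~4 treats the estimation stage. Appendix~A proves that the rates of the scheme are universally achievable.

\section{Problem Formulation and Main Results}
Logarithms are to the base $2$, and bold letters stand for blocks. A symbol without a user index denotes the pair, so that $Z=(Z_1,Z_2)$ and $\bX=(\bX_1,\bX_2)\in\mathbb{R}^{2n}$.

Let $(X_1,X_2)$ be a memoryless source with values in $[-A,A]^2$, and let $D_1,D_2>0$. The source need not have a density. A code of length $n$ maps each $\bX_i$ to one of $M_i$ indices, and maps the two indices to a reproduction $\hat{\bX}=(\hat{\bX}_1,\hat{\bX}_2)$. The optimal region $\cR^*(D_1,D_2)$ consists of the pairs $(R_1^*,R_2^*)$ such that, for every $\delta>0$ and all large $n$, some code satisfies
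\begin{equation}
\frac1n\log M_i\le R_i^*+\delta,\qquad
\frac1n\E\|\bX_i-\hat{\bX}_i\|^2\le D_i+\delta,\qquad i=1,2.
\label{code}
\end{equation}
This is a closed subset of $\mathbb{R}^2$. Since the source is bounded, it contains every pair whose two entries are large enough.

In the dithered scheme, $Q_i$ rounds to the nearest multiple of $\Delta_i=\sqrt{12D_i}$. The dithers $Z_i$ are uniform on $[-\Delta_i/2,\Delta_i/2)$, independent of each other and of the source, and known to the decoder. User $i$ conveys $Y_i=Q_i(X_i+Z_i)$, and the decoder outputs $Y_i-Z_i$, with error
\[
N_i=Y_i-Z_i-X_i .
\]
For fixed $x$, the point $x+Z_i$ is uniform over one period of the sawtooth $Q_i(t)-t$. Hence, given the source, $N_1$ and $N_2$ are independent and uniform, with mean $0$ and variances $D_1$ and $D_2$.

The quantizer outputs are sent by Slepian--Wolf coding. With $H\triangleq H(Y_1,Y_2|Z)$, the region $\cR(D_1,D_2)$ of the scheme is defined by
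\begin{equation}
R_1\ge H(Y_1|Y_2,Z),\qquad R_2\ge H(Y_2|Y_1,Z),\qquad R_1+R_2\ge H.
\label{region}
\end{equation}
For $R_1$ in the interval $\overline{\cR}_1\triangleq[H(Y_1|Y_2,Z),H(Y_1|Z)]$, the least admissible $R_2$ is $H-R_1$. The boundary segment studied in \cite{RM} is thus
\[
\cF\triangleq\{(R_1,H-R_1):R_1\in\overline{\cR}_1\}\subseteq\cR(D_1,D_2).
\]
Put $c\triangleq\frac12\log(\pi e/3)$. The first result concerns the sum rate.

\begin{theorem}[{\cite[Theorem 1]{RM}}]
\label{sum}
For all $(R_1^*,R_2^*)\in\cR^*(D_1,D_2)$ and $(R_1,R_2)\in\cF$,
\begin{equation}
R_1+R_2=H\le R_1^*+R_2^*+2c.
\label{main}
\end{equation}
If $R_1^*\in\overline{\cR}_1$, then some $(R_1,R_2)\in\cR(D_1,D_2)$ has $R_1=R_1^*$ and $R_2\le R_2^*+2c$.
\end{theorem}

In the proofs we measure $X_i$ in units of $\Delta_i$, which changes neither rate region. Thus $\Delta_i=1$ and $D_i=1/12$. Since $H$ is a single-letter quantity, we are free to evaluate it on a block in which every sample has its own independent dither. Then $\bZ$ is uniform on the cube $B=[-\frac12,\frac12)^{2n}$, the output $\bY$ lies in $\mathbb{Z}^{2n}$, and its conditional probability mass function satisfies $-\E\log p(\bY|\bZ)=nH$. We need one lemma.

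\begin{lemma}
\label{lem}
Let $\hat{\bX}$ take values in a finite set $\cC\subset\mathbb{R}^{2n}$, and let $\bW=\bY-\bZ-\hat{\bX}$. For every positive, continuous, integrable function $w$ on $\mathbb{R}^{2n}$,
\[
nH+\E\log w(\bW)\le\log\Big(|\cC|\int w\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
The cubes $\by-B$, $\by\in\mathbb{Z}^{2n}$, tile $\mathbb{R}^{2n}$, so
\[
\E\frac{w(\bW)}{p(\bY|\bZ)}
\le\sum_{\ba\in\cC}\E\frac{w(\bY-\bZ-\ba)}{p(\bY|\bZ)}
\le\sum_{\ba\in\cC}\int_B\sum_{\by}w(\by-\bz-\ba)\,d\bz
=|\cC|\int w .
\]
In the middle step, $p(\by|\bz)$ cancels wherever it is positive. Now take logarithms and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sum}]
Take a code satisfying (\ref{code}). Its reproduction has at most $M_1M_2$ values. Given $\bX$, the first term of $\bW_i=\bN_i+(\bX_i-\hat{\bX}_i)$ has mean zero and the second is constant. Therefore
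\begin{equation}
\E\|\bW_i\|^2=nD_i+\E\|\bX_i-\hat{\bX}_i\|^2,
\label{add}
\end{equation}
and so $3\E\|\bW\|^2\le n(1+6\delta)$. Lemma~\ref{lem} with $w(\bu)=e^{-3\|\bu\|^2}$, whose integral is $(\pi/3)^n$, gives
\[
H\le R_1^*+R_2^*+2\delta+\log\frac{\pi}{3}+(1+6\delta)\log e .
\]
Letting $\delta\to0$ proves (\ref{main}). For the last assertion, take the pair $(R_1^*,H-R_1^*)\in\cF$.
\end{proof}

The second result divides the redundancy equally between the users.

\begin{theorem}[{\cite[Theorem 2]{RM}}]
\label{each}
For every $(R_1,R_2)\in\cF$, there is a pair $(R_1^*,R_2^*)\in\cR^*(D_1,D_2)$, lying on the boundary of this set in $\mathbb{R}^2$, such that
\[
R_1\le R_1^*+c,\qquad R_2\le R_2^*+c .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{each}]
The set of real $t$ with $(R_1-t,R_2-t)\in\cR^*(D_1,D_2)$ is closed and nonempty. For each such $t$, Eq.~(\ref{main}) reads $H\le H-2t+2c$, that is, $t\le c$. The largest such $t$ gives the required boundary point.
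\end{proof}

\section{Revisiting the Constant $0.754$}
The constant derived in \cite{RM} is $c=0.7546\ldots$, but the theorems there are stated with the slightly smaller number $0.754$. To cover the statements as printed, we change the weight in Lemma~\ref{lem}. Let
\[
\theta(u)=\sqrt{3/\pi}\sum_{k\in\mathbb{Z}}e^{-3(u+k)^2},
\qquad
w(\bu)=\prod_{j=1}^{2n}\frac{e^{-3u_j^2}}{\theta(u_j)} .
\]
A Gaussian divided by its periodization is the form of the optimal output density for the uniform-noise channel, found by Zhang \cite{Zhang}. We do not need its optimality.

The function $\theta$ has period $1$ and is a probability density on $[0,1]$. Folding $\mathbb{R}$ onto $[0,1]$ shows that $\int w$ is still $(\pi/3)^n$. Each coordinate of $\bW$ is uniform modulo $1$, because $\bY$ has integer entries and $\bZ$ is independent of $\hat{\bX}$. The new weight therefore increases $\E\log w(\bW)$ by $2n\eta$, where $\eta=-\int_0^1\log\theta(u)\,du$. By Pinsker's inequality,
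\begin{align*}
\eta&\ge\frac{\log e}{2}\Big(\int_0^1|\theta(u)-1|\,du\Big)^2
\ge\frac{\log e}{2}\Big(\int_0^1\theta(u)\cos(2\pi u)\,du\Big)^2\\
&=\frac{\log e}{2}\,e^{-2\pi^2/3}>0.001,
\end{align*}
where the last integral is the characteristic function, at $2\pi$, of a centered Gaussian of variance $1/6$. Thus Theorems~\ref{sum} and~\ref{each} hold with $c-\eta<0.754$ in place of $c$.

\section{The Bounds with an Estimation Stage}
As in \cite[Section 4]{RM}, let the decoder now output the best affine estimate of $X_i$ from $U=Y-Z=X+N$. This uses the first two moments of the source and leaves the rates, and hence $\cF$, unchanged. The covariance matrix of $U$ is $\Lambda=\mathrm{Cov}(X)+\mathrm{diag}(D_1,D_2)$.

Since $X_i=U_i-N_i$, estimating $X_i$ and estimating $N_i$ give the same mean-square error. The covariance of $N_i$ with $U_j$ is $D_i$ for $j=i$ and zero otherwise, so this error is
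\[
D_i^*=D_i-D_i^2(\Lambda^{-1})_{ii}.
\]
The scheme is now compared with $\cR^*(D_1^*,D_2^*)$. Define
\[
c_i\triangleq\frac12\log\Big[\frac{\pi e}{6}\Big(1+\frac{D_i^*}{D_i}\Big)\Big]\in(0,c].
\]
The next two statements are Theorems~3 and~4 of \cite{RM}, with the regions labeled as in the derivation given there and the constants normalized per sample.

\begin{theorem}
\label{sum2}
Every $(R_1^*,R_2^*)\in\cR^*(D_1^*,D_2^*)$ satisfies $H\le R_1^*+R_2^*+c_1+c_2$. If $R_1^*\in\overline{\cR}_1$, then some $(R_1,R_2)\in\cF$ has $R_1=R_1^*$ and $R_2\le R_2^*+c_1+c_2$.
\end{theorem}

\begin{theorem}
\label{each2}
For every $(R_1,R_2)\in\cF$, some boundary point $(R_1^*,R_2^*)$ of $\cR^*(D_1^*,D_2^*)$ satisfies $R_i\le R_i^*+c_i$ for $i=1,2$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{sum2} and \ref{each2}]
The ratio $D_i^*/D_i$ does not depend on the units, so we again take $D_i=1/12$. Put $s_i=D_i+D_i^*$. For a code with distortions at most $D_i^*+\delta$, Eq.~(\ref{add}) gives $\E\|\bW_i\|^2\le n(s_i+\delta)$. Apply Lemma~\ref{lem} with $w(\bu)=\prod_{i=1}^2e^{-\|\bu_i\|^2/(2s_i)}$ and let $\delta\to0$. This yields
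\[
H\le R_1^*+R_2^*+\sum_{i=1}^2\frac12\log(2\pi e s_i)=R_1^*+R_2^*+c_1+c_2 .
\]
The pair $(R_1^*,H-R_1^*)$ completes the proof of Theorem~\ref{sum2}. For Theorem~\ref{each2}, take the largest $t$ with $(R_1-tc_1,R_2-tc_2)\in\cR^*(D_1^*,D_2^*)$. The last inequality forces $t\le1$.
\end{proof}

\section*{Appendix A - Universal Achievability of the Rates}
Theorems 1--4 do not depend on this appendix. It shows that the region (\ref{region}) is attained without knowledge of the source distribution. The result is a version of the universal Slepian--Wolf theorem of Csisz\'ar and K\"orner \cite{CK} (see also \cite[Appendix A]{RM}), and the proof uses Cover's random binning \cite{Cover}.

We draw a fresh dither pair every $m=\lceil\sqrt n\,\rceil$ samples. In \cite{RM}, one pair serves a whole block. Redrawing it allows a fixed-rate code to operate at the averaged entropies in (\ref{region}), instead of those of one dither value.

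\begin{theorem}
Fix $A,D_1,D_2,R_1,R_2$. With the dither drawn as above, there is a sequence of Slepian--Wolf codes with $M_i=\lceil2^{nR_i}\rceil$ that recovers $\bY$ with error probability tending to zero, for every memoryless source on $[-A,A]^2$ for which the inequalities (\ref{region}) are strict.
\end{theorem}

\begin{proof}
The pair $Y$ lies in a fixed finite alphabet, of size $K$, say. Call two blocks $\by=(\by_1,\by_2)$ equivalent if they differ by a permutation of time within the segments of constant dither. The number of classes is $L\le(m+1)^{Km}=2^{o(n)}$. Let $q$ be the law of a uniform member of a uniformly chosen class, with marginals $q_1,q_2$. Since $p(\cdot|\bz)$ is constant on classes, $p(\by|\bz)\le Lq(\by)$ for every source.

Assign each $\by_i$ to one of $M_i$ bins, uniformly and independently, and decode to a pair of largest $q$ in the received bins. At most $1/q(\by)$ pairs $\by'$ have $q(\by')\ge q(\by)$, and at most $q_i(\by_i)/q(\by)$ of them have $\by_i'=\by_i$. By the union bound, $\by$ is decoded wrongly with probability at most
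\[
b(\by)=\frac1{q(\by)}\Big(\frac{q_2(\by_2)}{M_1}+\frac{q_1(\by_1)}{M_2}+\frac1{M_1M_2}\Big).
\]
We may therefore fix a binning whose error set $\mathcal{E}$ satisfies $\sum_{\by\in\mathcal{E}}q(\by)/b(\by)\le1$. For this binning and every source, $p\le Lq$ gives
\[
\Pr\{\bY\in\mathcal{E}\}\le\frac1n+\Pr\Big\{b(\bY)>\frac1{nL}\Big\}.
\]

It remains to bound $b(\bY)$. We have $1/q(\bY)\le L/p(\bY|\bZ)$. By Markov's inequality, $q_i(\bY_i)\le n\,p(\bY_i|\bZ)$ except with probability at most $1/n$. The variables $-\log p(\bY|\bZ)$ and $-\log p(\bY_i|\bZ)$ have means $nH$ and $nH(Y_i|Z)$. Each is a sum of $n$ terms of bounded variance, independent across segments, and so has variance $O(nm)=o(n^2)$. By Chebyshev's inequality, with probability tending to one,
\[
b(\bY)\le2^{o(n)}\Big(2^{n[H(Y_1|Y_2,Z)-R_1]}+2^{n[H(Y_2|Y_1,Z)-R_2]}+2^{n[H-R_1-R_2]}\Big).
\]
The right-hand side decays exponentially, so it is eventually below $1/(nL)$.
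\end{proof}

\noindent{\it Remark.} All signals are bounded, so the distortions of this scheme tend to $(D_1,D_2)$. For each $n$, the distortion pair is an average over the dither, and hence a convex combination of the distortion pairs of finitely many deterministic codes with the same rates. Time sharing among these codes and taking the closure give $\cR(D_1,D_2)\subseteq\cR^*(D_1,D_2)$. Thus (\ref{region}) is an inner bound on the optimal region, and (\ref{main}) is an outer bound.

\begin{thebibliography}{99}
\bibitem{SW}
D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~19, pp.~471--480, 1973.
\bibitem{ZB}
R.~Zamir and T.~Berger, ``Multiterminal source coding with high resolution,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~45, pp.~106--117, 1999.
\bibitem{WTV}
A.~B.~Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~54, pp.~1938--1961, 2008.
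\bibitem{Ziv}
J.~Ziv, ``On universal quantization,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~31, pp.~344--347, 1985.
\bibitem{ZF}
R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~38, pp.~428--436, 1992.
\bibitem{RM}
A.~Reani and N.~Merhav, ``Universal quantization for separate encodings and joint decoding of correlated sources,'' arXiv:1411.3597, 2014.
\bibitem{Campbell}
L.~L.~Campbell, ``Kraft inequality for decoding with respect to a fidelity criterion,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~19, pp.~68--73, 1973.
\bibitem{Merhav}
N.~Merhav, ``Refinements and generalizations of the Shannon lower bound via extensions of the Kraft inequality,'' {\it Entropy}, vol.~28, no.~1, art.~76, 2026.
\bibitem{KV}
T.~Koch and G.~Vazquez-Vilar, ``A rigorous approach to high-resolution entropy-constrained vector quantization,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, pp.~2609--2625, 2018.
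\bibitem{Zhang}
Y.~Zhang, ``Capacity of uniform noise channels under average input power constraints,'' arXiv:2607.14352, 2026.
\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source networks,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~26, pp.~155--165, 1980.
\bibitem{Cover}
T.~M.~Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~21, pp.~226--228, 1975.
\end{thebibliography}
\end{document}
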